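# All-or-Nothing Membership Inference Against Patch-Level LDP in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning often protect an image or a text by randomizing each patch, token or bit independently under local differential privacy (LDP). A dishonest server can still test whether a target record belongs to a client's batch. Existing bounds for such active membership inference attacks do not determine when the noise protects a record.

We answer this question for batches of $n$ i.i.d. records from an arbitrary distribution known to the server, under pure $\varepsilon$-LDP on each patch or Gaussian noise on bounded data. Let $\kappa(t)$ be the KL divergence between the noisy target $t$ and a noisy random record. For every target, the optimal advantage rises from near 0 to near 1 as $\sqrt{\kappa(t)}$ crosses a window around $\sqrt{\ln n}$. The width of this window does not depend on the distribution, the dimension or $n$. For random targets, one softmax attention head with $O(n)$ keys attains the threshold whenever $\varepsilon=o(\ln n)$. For randomized response and Gaussian noise, the transition is also sharp in the noise level. If all balls of radius $R$ (Hamming or squared Euclidean) have mass at most $1/(nR)$, then on any bounded range of budgets it has width $O(1/\sqrt R)$ for most records. Finally, when our attack fails, $O(n)$ labeled records already give nearly the best possible accuracy on protected inputs.

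## 1. Introduction

Federated learning (FL) keeps data on the clients, but it lets the server choose the model on which they compute gradients. In active membership inference (AMI), a dishonest server uses this freedom to learn whether a client holds a given record (Nasr et al., 2019; Nguyen et al., 2023; Vu et al., 2024). A common defense is to perturb the data with LDP before training.

Nguyen, Vu, Nguyen and Thai (2025) analyze this defense for vision models. They prove lower bounds for a fully connected attack and a self-attention attack, and the upper bound $\tanh(\varepsilon/2)$ for a record-level budget $\varepsilon$. They observe that attack success changes steeply with the noise, and that noise which stops the attacks also damages accuracy.

Their bounds leave these observations unexplained. If each of $L$ patches has budget $\varepsilon$, the record-level budget can be $L\varepsilon$, and the upper bound is then nearly 1. The attention bound needs separated patterns, and the authors leave discrete token noise to a future theory. The basic question remains: which records does patch-level noise protect, and at what budget does the protection end?

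Correlation is the obstacle. The patches of an image are dependent, so the relevant log-likelihood ratio is not a sum of independent terms. General concentration bounds allow it to fluctuate by $\sqrt L$, which can be far larger than the decision threshold $\ln n$. We remove this dependence on $L$. For i.i.d. batches and noise that is independent across patches, our contributions are as follows.

- **A threshold for every target.** The single number $\kappa(t)$ decides, outside a dimension-free window, whether the best attack is nearly perfect or nearly useless (Theorem 1). The tool is a triangle inequality for $\sqrt{\mathrm{KL}}$ (Theorem 2).
- **A matching attack.** For random targets, one attention head attains the threshold. Up to the window, the optimal advantage equals the fraction of records with $\kappa>\ln n$ (Theorem 3).
- **A critical budget.** Under randomized response or Gaussian noise, on data with few near-duplicates, most records pass from protected to exposed within a short interval of budgets. Our bound on its length has optimal order (Theorem 4).
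- **The cost in utility.** If the attack fails, no amount of federated data improves much on $O(n)$ local records for classifying protected inputs (Theorem 5).

## 2. Background and Related Works

**Patch-level LDP.** All spaces are standard Borel and all logarithms are natural. A randomizer $M_j$ is $\varepsilon$-LDP if $M_j(A\mid x)\le e^\varepsilon M_j(A\mid x')$ for all $x,x',A$.

**Definition 1.** A mechanism is *patchwise $\varepsilon$-LDP* if $M(\cdot\mid x)=\bigotimes_{j=1}^L M_j(\cdot\mid x)$ with each $M_j$ $\varepsilon$-LDP. It is *two-level* if, for each $j$ and $y$, the likelihood $M_j(y\mid x)$ takes at most two values as $x$ varies. The *Gaussian mechanism* has $M(\cdot\mid x)=N(x,\sigma^2I_L)$, and for it we assume that the data distribution has bounded support. We set

$$
C=\begin{cases}3e^{\varepsilon/2}&\text{for patchwise }\varepsilon\text{-LDP},\\ \min\{3e^{\varepsilon/2},\,11+8\varepsilon\}&\text{if it is also two-level},\\ 1&\text{for the Gaussian mechanism.}\end{cases}
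$$

Generalized randomized response on tokens is two-level. So is independent bit flipping, as in RAPPOR and BitRand, with $\varepsilon$ the largest absolute log-likelihood ratio of a bit.

**Privacy in a batch.** Amplification by shuffling protects every record when the record-level budget is well below $\ln n$ (Feldman et al., 2021). This condition ignores the data distribution. Liu and Li (2026) locate a de-anonymization transition at $\Theta(\log n/\varepsilon^2)$ randomized responses. Our threshold is specific to the target, has the exact leading constant and allows arbitrary correlations.

**Attention and memorization.** Softmax attention is an associative memory (Ramsauer et al., 2021). Using statistical physics, Biroli et al. (2024) predict that a diffusion model collapses onto its $n$ training points when the mutual information between clean and noisy data reaches $\ln n$. Hunt et al. (2026) extend this criterion. Remark 2 gives a rigorous version for individual patterns.

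**Concentration and sharp thresholds.** The bounds of Polyanskiy and Verdú (2014) and Liu et al. (2020) allow arbitrary channel inputs but have error terms of order $\sqrt L$. The Gaussian case of Theorem 2 follows quickly from a convexity theorem of Chen (2023). For LDP noise, we replace his stochastic control argument by a sequential coupling in the manner of Marton (1986).

Theorem 4 is analogous to the sharp decoding thresholds of Tillich and Zémor (2000). Its proof borrows from Salez (2025) the idea of bounding a variance by the derivative of an entropy. The truncations in Lemma 1 and Theorem 5 are standard in channel resolvability (Han and Verdú, 1993).

## 3. AMI Attacks

### 3.1 AMI threat model

The server knows the data distribution $\mathcal D$, the mechanism $M$ and a target $t$. A fair bit $b$ is drawn. If $b=0$, the batch consists of $n$ independent draws from $\mathcal D$. If $b=1$, a uniformly chosen one of them is replaced by $t$. The client applies $M$ once to each record, independently. It then returns the summed gradient of a model and loss chosen by the server.

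The advantage of an attack is $\mathrm{TPR}-\mathrm{FPR}$, its true positive rate minus its false positive rate. Let $a(t)$ be the largest advantage of any test that sees the whole protected batch. Upper bounds on $a(t)$ therefore cover any number of rounds on the same protected data.

In the *random-target game*, the target is $T\sim\mathcal D$ and the optimal advantage is $\mathbb E\,a(T)$. The game of Nguyen et al. (2025) also rejects repeated records. By coupling, this changes advantages by at most $n(n+1)\sum_x\mathcal D(\{x\})^2$.

**Definition 2.** Let $P_t=M(\cdot\mid t)$ and $Q=\int P_x\,\mathcal D(dx)$. The *exposure* of $t$ is

$$\kappa(t)=\mathrm{KL}(P_t\|Q)=\mathbb E_{P_t}\ell_t,\qquad \ell_t=\ln\frac{dP_t}{dQ}.$$

The likelihood ratio of the protected batch is $\frac1n\sum_i e^{\ell_t(Y_i)}$. This is one gradient coordinate of a suitable model, so an unrestricted server attains $a(t)$.

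### 3.2 Attention-based AMI adversary

Evaluating $Q$ may be hard. The adversary $\mathcal A_\eta$, for $\eta\in(0,1)$, needs only samples from $\mathcal D$ and the likelihoods of $M$. It sets $m=\lceil n/\eta\rceil$, draws $X'_2,\dots,X'_m\sim\mathcal D$, and computes

$$w(y)=\frac{M(y\mid T)}{M(y\mid T)+\sum_{i=2}^m M(y\mid X'_i)}.$$

It guesses $b=1$ if some protected record has $w(y)>1/2$. This score is familiar from contrastive learning (van den Oord et al., 2018).

For finite output alphabets, $\ln M(y\mid x)$ is linear in the one-hot encoding of the patches of $y$. For Gaussian noise, it is affine in $y$ up to a term that cancels. In both cases $w$ is one softmax attention head, with the protected record as query and $m$ server-chosen keys. The server feeds $w$ to a ReLU with bias $-1/2$ and uses its output as the loss. The gradient of that bias counts the flagged records.

## 4. Privacy Leakage Analysis

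### 4.1 The threshold for every target

**Theorem 1.** *Let $M$ be as in Definition 1. For any $\mathcal D$, target $t$, batch size $n$ and level $\alpha\in(0,1]$, put*

$$z=\frac{\sqrt{\kappa(t)}-\sqrt{\ln(n/\alpha)}}{C+2}.$$

1. *If $z\ge0$, some adversary, not necessarily efficient, has $\mathrm{FPR}\le\alpha e^{-z^2}$ and $\mathrm{TPR}\ge1-e^{-z^2}$.*
2. *If $z\le0$, every adversary with $\mathrm{FPR}\le\alpha$ has $\mathrm{TPR}-\mathrm{FPR}\le2e^{-z^2/2}$.*

(Proof in Appx. D.1.)

With $\alpha=1$, the theorem shows that $a(t)\in[\eta,1-\eta]$ is possible only when

$$\big|\sqrt{\kappa(t)}-\sqrt{\ln n}\big|\le(C+2)\sqrt{2\ln(2/\eta)}.\tag{1}$$

The target need not be typical of $\mathcal D$, so outliers and auditing canaries are covered. The key step is the following inequality.

**Theorem 2.** *In the setting of Theorem 1, every probability measure $\nu$ with $\mathrm{KL}(\nu\|P_t)<\infty$ satisfies*

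$$\Big|\sqrt{\mathrm{KL}(\nu\|Q)}-\sqrt{\mathrm{KL}(P_t\|Q)}\Big|\le C\sqrt{\mathrm{KL}(\nu\|P_t)}.$$

(Proof in Appx. B.)

Taking $\nu$ to be $P_t$ conditioned on a tail event shows that $\ell_t$ fluctuates by only $O(C\sqrt{\kappa(t)}+C^2)$. To prove Theorem 2, we convert a sample of $\nu$ into a sample of $P_t$ one patch at a time. The hidden record that explains the sample under $Q$ stays fixed throughout.

**Remark 1. Partial protection costs as much as full protection.** Fix $\varepsilon$. By (1), even $a(t)\le0.99$ forces $\kappa(t)\le\ln n+O(\sqrt{\ln n}+1)$. Lowering $\kappa(t)$ by a further $O(\sqrt{\ln n})$ gives $a(t)\le0.01$ for large $n$.

### 4.2 Attention attains the threshold

For $\eta\in(0,1)$, let

$$W=\min\Big\{(C+2)\sqrt{2\ln(1/\eta)},\ \frac{6\sqrt{2+\varepsilon}}{\eta}\Big\},$$

omitting the second term for Gaussian noise. Call $t$ *exposed* if $\sqrt{\kappa(t)}\ge\sqrt{\ln n}+W$, and *safe* if $\sqrt{\kappa(t)}\le\sqrt{\ln n}-W$.

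**Theorem 3.** *For $M$ as in Definition 1 and any $\mathcal D$, the random-target game satisfies*

$$\Pr[T\text{ exposed}]-3\eta\ \le\ \mathrm{Adv}(\mathcal A_\eta)\ \le\ \mathbb E\,a(T)\ \le\ \Pr[T\text{ not safe}]+2\eta .$$

(Proof in Appx. D.2.)

For fixed $\eta$, $n\to\infty$ and $\varepsilon=o(\ln n)$, we have $W=o(\sqrt{\ln n})$. The only records that are neither safe nor exposed then have $\kappa(t)=(1+o(1))\ln n$.

**Remark 2. Retrieval and diffusion collapse.** Store $X_1,\dots,X_n\sim\mathcal D$ as keys and query with $Y\sim P_{X_1}$. Appx. D.2 shows that the attention weight $w$ of $X_1$ satisfies

$$\mathbb E[1-w;\ X_1\text{ exposed}]+\mathbb E[w;\ X_1\text{ safe}]\le3\eta.$$

For Gaussian noise, these are the weights in the exact empirical score of a diffusion model. Collapse onto a pattern is thus governed by $\kappa(X_1)\approx\ln n$, for every bounded distribution. Since $\mathbb E\,\kappa(X_1)=I(X_1;Y)$, this recovers the criterion of Biroli et al. when $\kappa$ concentrates.

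### 4.3 The critical privacy budget

Theorem 1 alone does not make success a steep function of the budget, because $\kappa(t)$ could linger near $\ln n$. We now show that, for most records, this requires near-duplicates. Consider two families indexed by $\rho\in[0,\rho_0]$.

- **Randomized response** on $\{1,\dots,k\}^L$, with $\rho_0<1$. Each patch is kept with probability $\rho$ and is otherwise replaced by a uniform symbol. Here $\varepsilon=\ln(1+k\rho/(1-\rho))$, and $d$ denotes Hamming distance.
- **Gaussian noise** $Y=\rho X+N(0,I_L)$ on bounded data. Here $d$ denotes squared Euclidean distance.

The advantage $a_\rho(t)$ is nondecreasing in $\rho$, since the server can add noise itself.

**Theorem 4.** *For either family and each $\eta\in(0,1/2)$, there is a constant $K$, depending only on $\eta$, $\rho_0$ and $k$, with the following property. Suppose that $R\ge1$ and that every ball $\{x:d(x,x_0)\le R\}$ has $\mathcal D$-mass at most $1/(nR)$. Then, for all targets outside a set of $\mathcal D$-mass at most $\eta$, the interval*

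$$\{\rho\in[0,\rho_0]:\ \eta\le a_\rho(t)\le1-\eta\}$$

*has length at most $2K/\sqrt R$.* (Proof in Appx. D.3.)

Since $\varepsilon$ is Lipschitz in $\rho$ on $[0,\rho_0]$, the same order holds in $\varepsilon$. Inequality (1) says where the interval lies.

The proof uses one quantity $V$ in three ways. Fluctuations of $\ell$ are $O(\sqrt V)$. Information grows at rate at least $V/\rho$. Finally, $V\gtrsim\rho^2R$ during the transition, since otherwise a noisy record could be traced to a small ball and would be exposed.

### 4.4 The cost in utility

Give each record a label from a finite set. Let $\mathrm{acc}^*$ be the Bayes accuracy for predicting the label from the protected record. No training procedure exceeds it. From $N$ i.i.d. clean labeled records $(X_i,c_i)$, a client can build on its own the attention classifier

$$\hat c(y)=\arg\max_c\sum_{i:\,c_i=c}M(y\mid X_i).$$

**Theorem 5.** *Let $M$ be any mechanism with densities with respect to a common $\sigma$-finite measure. If $N\ge n/\eta^4$, the accuracy of $\hat c$ on protected inputs satisfies*

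$$\mathrm{acc}^*-\mathbb E\,\mathrm{acc}(\hat c)\le2\,\mathrm{Adv}(\mathcal A_\eta)+6\eta,$$

*where the advantage is that of the random-target game with batch size $n$.* (Proof in Appx. D.4.)

**Remark 3. Scope of the utility bound.** The bound holds for any number of classes. It concerns prediction from protected inputs, and it does not limit the accuracy that many clients could reach on clean test inputs.

## 5. Examples

We report no experiments. Our constants are conservative, and the bounds become informative when $\ln(n/\alpha)$ or $R$ is large. The examples below show which features of the results are necessary. Here $\Phi$ is the normal distribution function.

**The widths have the right order.** Take uniform bits under binary randomized response. Then $\ell_t$ is a sum of $L$ i.i.d. terms with some mean $\mu(\varepsilon)<\ln2$ and variance $v(\varepsilon)>0$. Lemma 1 and the central limit theorem give

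$$a(t)=\Phi\big((L\mu-\ln n)/\sqrt{Lv}\big)+o(1).$$

When $\ln n\approx L\mu(\varepsilon_0)$, the transition has width $\Theta(1)$ in $\sqrt\kappa$ and $\Theta(L^{-1/2})$ in $\varepsilon$. The hypothesis of Theorem 4 holds with $R=\Theta(L)$.

**Duplicates can remove the critical budget.** Let $\mathcal D$ be uniform on $n$ binary words at pairwise distance at least $L/4$, and let $L\to\infty$. For every fixed $\varepsilon>0$ the reports can be decoded, so the server sees the number of copies of $t$. Hence $a(t)\to(1-1/n)^n$ at every budget.

**The range $\varepsilon=o(\ln n)$ is needed.** Take one uniform patch with $k=n^3$ and $\rho=1/2$. Then $\varepsilon\sim3\ln n$ and $\kappa\sim\frac32\ln n$, but $a(t)\le1/2$.

**Independent noise is needed.** On uniform bits, let the mechanism publish a fair coin. On heads it applies randomized response, and on tails it sends uniform bits. Then $\kappa=\Theta(L)$, but $a(t)\le1/2$.

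**The order $e^{\varepsilon/2}$ in Theorem 2 is optimal.** Map $x_j\in\{-1,0,1\}$ to a sign with mean $x_j\tanh(\varepsilon/2)$. Let $t=0$, let $L$ be odd, and let $\mathcal D$ be uniform on sign vectors with positive sum.

For $\nu=P_t(\cdot\mid\sum_j y_j>0)$, we have $\mathrm{KL}(\nu\|P_t)=\ln2$ and $\mathrm{KL}(\nu\|Q)\le\ln2$. Also $\ell_t\ge-\ln2$, and under $P_t$ it converges in law to $-\ln(2\Phi(Z\sinh(\varepsilon/2)))$ with $Z$ standard normal. Fatou's lemma gives $\liminf\kappa(t)\ge\frac14\sinh^2(\varepsilon/2)-\ln2$.

## 6. Conclusion

For i.i.d. batches under independent patch noise, membership risk is governed by a comparison between $\kappa(t)$ and $\ln n$. This holds for discrete and continuous data with arbitrary correlations, and a single attention head reaches the threshold for random targets. Heterogeneous batches, and servers that know the other records, remain open.

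## Impact Statement

A small per-patch budget need not protect a record. The attack could be misused by a server, but clients can also simulate it to choose their noise level and batch size.

## Appendix A. Testing Bounds

**Lemma 1.** *Fix $t$ and $\gamma\in\mathbb R$. The test "some $\ell_t(Y_i)\ge\gamma$" has $\mathrm{TPR}\ge P_t(\ell_t\ge\gamma)$ and $\mathrm{FPR}\le ne^{-\gamma}$. Every test satisfies*

$$\mathrm{TPR}-\mathrm{FPR}\le P_t(\ell_t>\gamma)+\sqrt{\mathrm{FPR}\cdot e^\gamma/n}.$$

*Proof.* The first claim follows from $\mathbb E_Qe^{\ell_t}=1$ and Markov's inequality.

A test $\psi$ has $\mathrm{TPR}=\mathbb E_{Q^n}[\psi\cdot\frac1n\sum_ie^{\ell_t(Y_i)}]$. Terms with $\ell_t>\gamma$ contribute at most $P_t(\ell_t>\gamma)$. The remaining average has mean at most 1 and variance at most $e^\gamma/n$. Apply Cauchy–Schwarz to its centered part. ∎

## Appendix B. Proof of Theorem 2

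### B.1 A scalar inequality

Let $\varphi(u,q)=u\ln(u/q)-u+q$, and let $h(x)=\varphi(1+x,1)$ for $x\ge0$. We use the standard bounds

$$\varphi(u,q)\ge(\sqrt u-\sqrt q)^2,\qquad \varphi(u,q)\ge\frac{(u-q)^2}{2\max(u,q)},\qquad h(x)\le\frac{x^2}2.\tag{2}$$

They imply $h(|u-1|)\le\varphi(u,1)$.

The function $\sqrt h$ is concave. Indeed, with $1+x=e^s$, the condition $2hh''\le(h')^2$ reads $2(s-1+e^{-s})\le s^2$. Hence $\sqrt h$ is subadditive, and $h(cx)\le c^2h(x)$ for $c\ge1$. Since $h$ is convex, $q\,h(x/q)$ is nonincreasing in $q$.

**Lemma 2.** *Let $r,b\ge0$, $\beta\in[0,1]$, $\theta\in(0,1]$ and $v=\beta r+b$. Put $\xi_\theta=\big(2r(1-\sqrt\beta)^2+h(b)/\theta\big)^{1/2}$.*

*(a) If $q\ge\theta$, then $\sqrt{\varphi(v,q)}\le\sqrt{\varphi(r,q)}+\xi_\theta$.*

*(b) For all $q>0$, $\varphi(v,q)\le(\sqrt{\varphi(r,q)}+\xi_1)^2+b\ln_+(1/q)$.*

*Proof.* Suppose first that $v\le r$. The function $\varphi(\cdot,q)$ increases on $[q,\infty)$. For $u\le q$,

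$$u\ln^2(u/q)\le2\varphi(u,q),\tag{3}$$

which is $e^s\ge1+s+s^2/2$ with $u=qe^{-s}$. So $\sqrt{\varphi(u,q)}$ is $\sqrt2$-Lipschitz in $\sqrt u$ on $[0,q]$. This gives $\sqrt{\varphi(v,q)}\le\sqrt{\varphi(r,q)}+\sqrt2(\sqrt r-\sqrt v)$. Both claims follow because $v\ge\beta r$.

Now suppose that $r<v\le r+b$, and put $x=(r-q)_+$, so that $q\,h(x/q)\le\varphi(r,q)$. If $v\le q$, then $\varphi(v,q)\le\varphi(r,q)$. Otherwise $\varphi(v,q)\le q\,h((x+b)/q)$. Part (a) follows from subadditivity and $q\,h(b/q)\le\theta h(b/\theta)\le h(b)/\theta$.

Part (b) for $q\ge1$ is (a) with $\theta=1$. For $q<1$,

$$\varphi(v,q)-\varphi(r,q)=\int_r^v\ln\frac uq\,du\le b\ln\frac1q+h(x+b)-h(x).$$

Conclude by subadditivity and $h(x)\le q\,h(x/q)\le\varphi(r,q)$. ∎

### B.2 One patch

In this subsection, densities and integrals refer to a fixed probability measure.

**Lemma 3.** *Let $g$ be a density with $\delta=\int\varphi(g,1)<\infty$, and let $(f,f')$ be $(g,1)$ or $(1,g)$. There is a Markov kernel $\mathsf K$ with $f\mathsf K=f'$ such that every random pair of densities $(r,q)$ with $\mathbb Er=f$ and $q\ge e^{-\varepsilon}$ satisfies*

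$$\sqrt{\mathbb E\,\mathrm{KL}(r\mathsf K\|q)}\le\sqrt\omega+3e^{\varepsilon/2}\sqrt\delta,\qquad\omega=\mathbb E\,\mathrm{KL}(r\|q).$$

*Suppose also that, at almost every point, either $q\ge1$ almost surely or $q\le1$ almost surely. Then $3e^{\varepsilon/2}$ may be replaced by $11+8\varepsilon$.*

*Proof.* **The kernel.** Let $\beta=\min(1,f'/f)$, with $\beta=1$ where $f=0$. Let $\tau=\int(f'-f)_+$. Define

$$r\mathsf K=\frac{\beta r+b}{1+\tau},\qquad b=\mu f'+(f'-f)_+,\qquad\mu=\int(1-\beta)r.$$

This is the action of a Markov kernel. For $r=f$ we have $\mu=\tau$, so $f\mathsf K=f'$. Moreover,

$$\int\varphi(\beta r+b,q)=(1+\tau)\mathrm{KL}(r\mathsf K\|q)+h(\tau)\ge\mathrm{KL}(r\mathsf K\|q).\tag{4}$$

**The general bound.** Let $\delta_1$ and $\delta_2$ be the integrals of $\varphi(g,1)$ over $\{f>f'\}$ and $\{f<f'\}$. By Jensen's inequality and (2),

$$\mathbb E\mu^2\le\int f(1-\beta)^2\le2\delta_1,\qquad\mathbb E\int r(1-\sqrt\beta)^2\le\delta.\tag{5}$$

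For both choices of $(f,f')$ we have $b\le\mu+2(f'-f)_+$. Subadditivity and (2) give

$$\Big(\mathbb E\int h(b)\Big)^{1/2}\le\sqrt{\delta_1}+2\sqrt{\delta_2}\le\sqrt{5\delta}.$$

Thus $\mathbb E\int\xi_\theta^2\le9\delta/\theta$. Now combine (4), Lemma 2(a) with $\theta=e^{-\varepsilon}$, and Minkowski's inequality.

**The refined bound.** Put $\zeta=(1-q)_+$, $Z=\int\zeta\le1$ and $\bar q=\mathbb Eq$. By convexity,

$$\ln_+(1/q)\le\frac{\varepsilon}{1-e^{-\varepsilon}}\,\zeta\le(1+\varepsilon)\zeta.$$

Let $U=(\mathbb E(\sqrt r-\sqrt q)^2)^{1/2}$, $U_0=|\sqrt g-1|$ and $G=U+U_0$. Then $|\sqrt{\bar q}-1|\le G$ by Minkowski's inequality, and $\|G\|_2\le H:=\sqrt\omega+\sqrt\delta$ by (2). The sign assumption gives

$$\mathbb E\zeta=(1-\bar q)_+\le\min(1,2G),\qquad\mathbb EZ=\tfrac12\int|\bar q-1|\le H.$$

Since $|g-1|\le U_0^2+2U_0$, we obtain

$$\int|g-1|\,\mathbb E\zeta\le\delta+4\sqrt\delta H\le5\sqrt\delta H.$$

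Next, $Zr\le Z+(q-1)_++(r-q)_+$. The sign assumption also gives

$$\mathbb E(q-1)_+=(\bar q-1)_+\le(f-1)_++\mathbb E(q-r)_+.$$

Using $\mathbb EZ\le f\,\mathbb EZ+(1-f)_+$, we find

$$\mathbb E[Zr]\le f\,\mathbb EZ+|f-1|+\mathbb E|r-q|\le f\,\mathbb EZ+G^2+2G\sqrt f.$$

Where $G>\sqrt f$, use instead $\mathbb E[Zr]\le f\le G\sqrt f$. So $\mathbb E[Zr]\le f\,\mathbb EZ+3G\sqrt f$ everywhere. Cauchy–Schwarz and (5) yield

$$\mathbb E[\mu Z]=\int(1-\beta)\,\mathbb E[Zr]\le4\sqrt{2\delta}\,H.$$

Therefore $\mathbb E\int b\zeta\le(4\sqrt2+10)\sqrt\delta H\le16\sqrt\delta H$. By (4) and Lemma 2(b),

$$\mathbb E\,\mathrm{KL}(r\mathsf K\|q)\le(\sqrt\omega+3\sqrt\delta)^2+16(1+\varepsilon)\sqrt\delta H\le\big(\sqrt\omega+(11+8\varepsilon)\sqrt\delta\big)^2.\qquad∎$$

### B.3 All patches

Let $(S,S')$ be $(\nu,P_t)$ or $(P_t,\nu)$. Draw $Y\sim S$. Then draw $X$ from the posterior given $Y$ under the prior $\mathcal D$ and the channel $M$. The divergence of $(X,Y)$ from $\mathcal D(dx)M(dy\mid x)$ equals $\mathrm{KL}(S\|Q)$. Let $r_j$ be the law of $Y_j$ given $(X,Y_{<j})$. The chain rule gives

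$$\mathrm{KL}(S\|Q)=\mathrm{KL}(\mathrm{Law}(X)\|\mathcal D)+\sum_j\mathbb E\,\mathrm{KL}\big(r_j\|M_j(\cdot\mid X)\big).\tag{6}$$

Construct $Y'$ sequentially. Given $\mathcal H_j=(Y_{<j},Y'_{<j})$, apply Lemma 3 with base measure $M_j(\cdot\mid t)$. It supplies a kernel $\mathsf K_j$ taking $S(\cdot\mid Y_{<j})$ to $S'(\cdot\mid Y'_{<j})$. Draw $Y'_j\sim\mathsf K_j(Y_j,\cdot)$ with fresh randomness.

Given $Y_{<j}$, the prefix $Y'_{<j}$ is independent of $(X,Y_{\ge j})$. This has three consequences:

- $\mathbb E[r_j\mid\mathcal H_j]=S(\cdot\mid Y_{<j})$;
- $Y'\sim S'$;
- given $(X,\mathcal H_j)$, the variable $Y'_j$ has law $r_j\mathsf K_j$.

Data processing, the chain rule for $(X,Y')$ and convexity now give

$$\mathrm{KL}(S'\|Q)\le\mathrm{KL}(\mathrm{Law}(X)\|\mathcal D)+\sum_j\mathbb E\,\mathrm{KL}\big(r_j\mathsf K_j\|M_j(\cdot\mid X)\big).$$

Apply Lemma 3 conditionally on $\mathcal H_j$, with $q=dM_j(\cdot\mid X)/dM_j(\cdot\mid t)\ge e^{-\varepsilon}$. Two-level mechanisms satisfy its sign assumption. By the chain rule, the expectations of the resulting values of $\delta$ sum to $\mathrm{KL}(\nu\|P_t)$. Minkowski's inequality and (6) give

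$$\sqrt{\mathrm{KL}(S'\|Q)}\le\sqrt{\mathrm{KL}(S\|Q)}+C\sqrt{\mathrm{KL}(\nu\|P_t)}.$$

The two choices of $(S,S')$ prove the theorem for LDP noise.

### B.4 Gaussian noise

Chen (2023, Theorem 1) proves the following. Let $Z$ be a standard Gaussian vector, and let $F$ be convex with $\mathbb Ee^{\lambda F(Z)}<\infty$ for all $\lambda>0$. Then $\Psi(\lambda)=\lambda^{-1}\ln\mathbb Ee^{\lambda F(Z)}$, with $\Psi(0)=\mathbb EF(Z)$, is convex on $\mathbb R$.

Apply this to the convex Lipschitz function

$$F(z)=-\ell_t(t+\sigma z)=\ln\mathbb E\,e^{\langle z,U\rangle-|U|^2/2},\qquad U=(X-t)/\sigma,\quad X\sim\mathcal D.$$

Write $\kappa=\kappa(t)$ and $\delta=\mathrm{KL}(\nu\|P_t)$. Since $\Psi(0)=-\kappa$ and $\Psi(1)=0$, convexity gives $\ln\mathbb E_{P_t}e^{\lambda(\kappa-\ell_t)}\le\lambda^2\kappa$ for all $\lambda\le1$. The Donsker–Varadhan inequality then gives $\lambda(\kappa-\mathbb E_\nu\ell_t)\le\delta+\lambda^2\kappa$.

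Optimizing over $\lambda$ yields $\mathbb E_\nu\ell_t\le\kappa+2\sqrt{\kappa\delta}$. When $\delta\le\kappa$, it also yields $\mathbb E_\nu\ell_t\ge\kappa-2\sqrt{\kappa\delta}$. Conclude using $\mathrm{KL}(\nu\|Q)=\delta+\mathbb E_\nu\ell_t$. The lower bound is trivial when $\delta>\kappa$. ∎

## Appendix C. Fluctuations for Random Targets

From now on, $Y\sim P_T$ given $T$, and $\ell=\ell_T(Y)$.

**Lemma 4.** *Let $p=\mathcal D(A)>0$ and $T\sim\mathcal D(\cdot\mid A)$, with $\ell$ and $\kappa$ still defined from $\mathcal D$. For patchwise LDP, let $c=2+\varepsilon$ and $V=\sum_jI(T;Y_j\mid Y_{-j})$. For Gaussian noise, let $c=1$ and $V=\rho^2\,\mathbb E|T-\mathbb E[T\mid Y]|^2$, where $\rho=1/\sigma$. Then*

$$\mathbb E|\ell-\kappa(T)|\le\sqrt{cV}+2+2\ln\tfrac1p,\qquad0\le\mathbb E\kappa(T)-I(T;Y)\le\ln\tfrac1p.$$

*In the LDP case, also $V\le I(T;Y)$.*

*Proof.* Let $Q_A$ be the law of $Y$. Write $\ell=\ell^A+u(Y)$ with $u=\ln(dQ_A/dQ)$. Then $u\le\ln(1/p)$, $\mathbb Eu\ge0$ and $\mathbb Eu_-\le\mathbb Ee^{-u}\le1$. Also $\mathbb E\ell^A=I(T;Y)$. For the two displayed bounds, it thus suffices to show that $\mathbb E\operatorname{Var}(\ell^A\mid T)\le cV$.

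In the LDP case, deleting patch $j$ changes $\ell^A$ by $\ln\big(M_j(Y_j\mid T)/Q_A(Y_j\mid Y_{-j})\big)$. The ratio inside is at most $e^\varepsilon$. For $0<x\le e^\varepsilon$,

$$x\ln^2x\le(2+\varepsilon)\varphi(x,1).$$

This follows from (3) when $x\le1$, and from $e^s(s-2)+s+2\ge0$ when $x=e^s>1$. So the change has second moment at most $(2+\varepsilon)I(T;Y_j\mid Y_{-j})$. Apply the Efron–Stein inequality given $T$.

Conditional independence gives $I(T;Y_j\mid Y_{-j})\le I(T;Y_j\mid Y_{<j})$. Summing over $j$ shows that $V\le I(T;Y)$.

In the Gaussian case, the gradient of $\ell^A$ in the standardized noise is $\rho(T-\mathbb E[T\mid Y])$. Apply the Gaussian Poincaré inequality. ∎

## Appendix D. Proofs of the Privacy and Utility Theorems

### D.1 Proof of Theorem 1

Write $\kappa=\kappa(t)$ and fix $u\ge0$. Suppose an event $A$ has $P_t(A)=e^{-v}$ with $v<u$. For $\nu=P_t(\cdot\mid A)$, we have $\mathrm{KL}(\nu\|P_t)=v$ and $\mathrm{KL}(\nu\|Q)=v+\mathbb E_\nu\ell_t$. Since $C\ge1$, Theorem 2 gives

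$$(\sqrt\kappa-C\sqrt u)_+^2-u\le\mathbb E_\nu\ell_t\le(\sqrt\kappa+C\sqrt u)^2-u.$$

So $A$ cannot be the event that $\ell_t$ lies below the left side, or the event that it lies above the right side. Each of these events has probability at most $e^{-u}$. For $\lambda\ge0$, it follows that

$$\begin{aligned}\sqrt\kappa\ge\sqrt\lambda+(C+2)\sqrt u&\ \Longrightarrow\ P_t(\ell_t<\lambda+u)\le e^{-u},\\ \sqrt\kappa\le\sqrt\lambda-(C+2)\sqrt u&\ \Longrightarrow\ P_t(\ell_t>\lambda-u)\le e^{-u}.\end{aligned}\tag{7}$$

Take $\lambda=\ln(n/\alpha)$ and $u=z^2$. Apply Lemma 1 with $\gamma=\lambda+u$ for part 1, and with $\gamma=\lambda-u$ for part 2. ∎

### D.2 Proof of Theorem 3 and Remark 2

Let $T\sim\mathcal D$ and $s=2\ln(1/\eta)$. We first show that

$$\Pr[T\text{ exposed},\ \ell<\ln n+s]+\Pr[T\text{ safe},\ \ell>\ln n-s]\le\eta.\tag{8}$$

If $W=(C+2)\sqrt s$, this follows from (7). Otherwise $W=6\sqrt c/\eta$ with $c=2+\varepsilon$. Apply Lemma 4 to the sets $\{2^i\le1+\kappa<2^{i+1}\}$, of masses $p_i$. On the $i$-th set $V\le2^{i+1}$. Using $p\ln(1/p)\le1/e$,

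$$\mathbb E\frac{|\ell-\kappa(T)|}{\sqrt{1+\kappa(T)}}\le\sum_{i\ge0}p_i2^{-i/2}\Big(\sqrt{c\,2^{i+1}}+2+2\ln\frac1{p_i}\Big)\le\sqrt{2c}+4.6\le5\sqrt c.$$

We have $W^2\ge72$ and $s\le W^2/72$. So on either event in (8),

$$|\ell-\kappa|\ge W\max(W,\sqrt\kappa)-s\ge\tfrac56W\sqrt{1+\kappa}.$$

Markov's inequality proves (8).

**Upper bound.** Lemma 1 gives $a(t)\le P_t(\ell_t>\ln n-s)+\eta$. Average over $T$ and use (8).

**The attack.** If $b=0$, each report is independent of the $m$ exchangeable keys. At most one key has weight above $1/2$, so $\mathrm{FPR}\le n/m\le\eta$.

If $b=1$, condition on $T$ and its report $Y$. The sum $\sum_{i\ge2}M(Y\mid X'_i)/M(Y\mid T)$ has mean $(m-1)e^{-\ell}$. This is at most $\eta$ when $\ell\ge\ln n+s$. By Markov's inequality,

$$\mathrm{Adv}(\mathcal A_\eta)\ge\Pr[\ell\ge\ln n+s]-2\eta.\tag{9}$$

Together with (8), this proves the theorem. Inequality (9) uses no product structure.

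**Remark 2.** The same conditional mean gives $\mathbb E[1-w;\ell\ge\ln n+s]\le e^{-s}$. If $Y$ is instead drawn from $Q$ independently of the keys, then $w$ has mean $1/n$. Changing measure gives $\mathbb E[w;\ell\le\ln n-s]\le e^{-s}$. Add these two bounds to (8). ∎

### D.3 Proof of Theorem 4

Let $\Delta=K/\sqrt R$. For $i\ge1$ with $(i+1)\Delta\le\rho_0$, let $A_i$ be the set of targets with $a_\rho(t)\in[\eta,1-\eta]$ throughout $J_i=[i\Delta,(i+1)\Delta]$. Every subinterval of $[0,\rho_0]$ longer than $2\Delta$ contains some $J_i$. It therefore suffices to prove that $\mathcal D(A_i)\le\eta/(2i^2)$.

Suppose instead that $p=\mathcal D(A_i)>\eta/(2i^2)$, and let $T\sim\mathcal D(\cdot\mid A_i)$. For $\rho\in J_i$, put $y(\rho)=I(T;Y)-\ln n$. Take $V=V(\rho)$ from Lemma 4, with $c$ evaluated at $\rho_0$.

**Step 1: growth of information.** There is an estimator $\hat T(Y)$ such that

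$$y'(\rho)\ge V/\rho,\qquad V\ge\tfrac12\rho^2\,\mathbb E\,d(T,\hat T).\tag{10}$$

For Gaussian noise, take $\hat T=\mathbb E[T\mid Y]$ and use the identity $\frac d{d\rho}I(T;Y)=\rho\,\mathbb E|T-\hat T|^2$ (Guo et al., 2005).

For randomized response, write $I(T;Y)=I(T;Y_{-j})+I(T;Y_j\mid Y_{-j})$. Only the last term depends on the retention probability of patch $j$. It is convex in that probability and vanishes at 0. Its derivative is thus at least its value divided by $\rho$. Summing over $j$ gives the first inequality.

For the second, let $\pi$ be the posterior of $T_j$ given $Y_{-j}$, and let $\hat T_j$ be its mode. By Pinsker's inequality, the information between $T$ and $Y_j$ given this value of $Y_{-j}$ is at least

$$2\rho^2\sum_x\pi_x(1-\pi_x)^2\ge\tfrac12\rho^2(1-\max_x\pi_x).$$

Average and sum over $j$.

**Step 2: the information stays near $\ln n$.** Let $s=2\ln(2/\eta)$. For $t\in A_i$, Lemma 1 gives

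$$P_t(\ell_t>\ln n-s)\ge\eta/2,\qquad P_t(\ell_t<\ln n+s)\ge\eta/2.\tag{11}$$

Hence $|\kappa(t)-\ln n|\le s+\frac2\eta\mathbb E_{P_t}|\ell_t-\kappa(t)|$. By Lemma 4,

$$|y|\le B+\Gamma\sqrt V,\qquad\Gamma=\frac{2\sqrt c}\eta,\qquad B=s+\Big(1+\frac4\eta\Big)\Big(1+\ln\frac{2i^2}\eta\Big).$$

**Step 3: $V$ is large.** The law of $(T,Y)$ has density at most $e^\ell/p$ with respect to $\mathcal D\otimes Q$. The hypothesis on balls and $i\le\rho_0\sqrt R/K$ give

$$\Pr[d(T,\hat T)\le R,\ \ell<\ln n+s]\le\frac{e^s}{pR}\le\frac{2\rho_0^2e^s}{\eta K^2}\le\frac\eta4$$

for large $K$. By (11), $\mathbb E\,d(T,\hat T)\ge\eta R/4$. By (10), $V\ge v:=\eta i^2K^2/8$.

**Step 4: the differential inequality.** Since $B=O(1+\ln i)$, a large $K$ ensures $B\le\Gamma\sqrt v$ for all $i$. Then $|y|\le2\Gamma\sqrt V$. As $\rho\le2i\Delta$ on $J_i$,

$$y'\ge\frac1{4i\Delta}\Big(v+\frac{y^2}{4\Gamma^2}\Big),\qquad\text{so}\qquad\frac d{d\rho}\arctan\frac y{2\Gamma\sqrt v}\ge\frac{\sqrt v}{8\Gamma i\Delta}.$$

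The arctangent varies by less than 4. Integrating over $J_i$ gives $K\sqrt{\eta/8}\le32\Gamma$, which is false for large $K$. All requirements on $K$ involve only $\eta$, $\rho_0$ and $k$. ∎

### D.4 Proof of Theorem 5

For a labeled record $(X,c_X)$, define

$$q_c(y)=\mathbb E\big[\mathbf 1_{c_X=c}\,e^{\ell_X(y)}\big],\qquad\hat q_c(y)=\frac1N\sum_i\mathbf 1_{c_i=c}\,e^{\ell_{X_i}(y)}.$$

A classifier $g$ has accuracy $\int q_{g(y)}(y)\,Q(dy)$. Let $c^*$ be the Bayes classifier. Since $\hat c$ maximizes $\hat q$, at each $y$ we have

$$q_{c^*}-q_{\hat c}\le(q-\hat q)_{c^*}-(q-\hat q)_{\hat c}.$$

Split $q$ and $\hat q$ according to whether $\ell\ge\gamma:=\ln(n/\eta^2)$. After integrating and taking expectations, the parts with $\ell\ge\gamma$ contribute at most $2\Pr[\ell\ge\gamma]$.

The other parts contribute at most $\sqrt2$ times the Euclidean norm of their difference. Its expected square is at most

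$$\frac1N\mathbb E_X\big[e^{2\ell_X(y)};\ \ell_X(y)<\gamma\big]\le\frac{e^\gamma}N\le\eta^2,$$

because $\mathbb E_Xe^{\ell_X(y)}=1$. By (9), the total is at most

$$2\big(\mathrm{Adv}(\mathcal A_\eta)+2\eta\big)+\sqrt2\,\eta\le2\,\mathrm{Adv}(\mathcal A_\eta)+6\eta.\qquad∎$$
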